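# Identification-Robust Testing with Unimprovable Local Power in Endogenous Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo (2026) proposed a functional Anderson–Rubin test for the slope of an endogenous functional linear model and proved it locally optimal within a class of weighted statistics. We construct a feasible test that is asymptotically at least as powerful against every local alternative. This dominance requires no condition on the spectrum or on the relevance of the auxiliary variable. The test controls size uniformly and needs only moments of some order above four. Its main ingredient is a rotation of the whitened moments that preserves the null distribution and makes the statistic stochastically larger under all local alternatives at once. Under a regularity condition, we attain a local power function on which no test can guarantee an improvement. It exceeds that of Seo's test exactly when the model is overidentified, and the gain at level $\alpha$ can be arbitrarily close to $1-\alpha$.

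## 1 Introduction

The functional linear model explains a scalar response by a curve:
$$y_t=\langle X_t,\theta\rangle+u_t,\qquad t=1,\dots,T. \tag{1.1}$$
When $X_t$ is endogenous or mismeasured, inference relies on an auxiliary functional variable $Z_t$ with $\mathbb E[Z_tu_t]=0$. Estimating $\theta$ then requires injectivity and spectral conditions on the operator linking $X_t$ to $Z_t$ (Florens and Van Bellegem, 2015; Seong and Seo, 2025).

Seo (2026) showed that testing $\theta=\theta_0$ requires no such conditions. His tests have pointwise asymptotic size $\alpha$ and are consistent against detectable alternatives (his Theorems 3.2 and 4.1). Among weighted integrals of the partial-sum moment process, evaluation at the endpoint maximizes local power (his Theorem 3.4). This leaves open whether some test outside that class is better.

For a finite-dimensional parameter, the inefficiency of the Anderson and Rubin (1949) test under overidentification motivated the tests of Kleibergen (2002) and Moreira (2003). Recent robust tests allow many instruments or a continuum of moments, but still concern a finite-dimensional parameter (Lim et al., 2024; Antoine and Lavergne, 2026; Ding et al., 2026). For functional parameters, Hilgert et al. (2013) and Breunig and Chen (2024) obtain minimax separation rates, which do not rank tests alternative by alternative. We know of no earlier test that dominates the endpoint test. The difficulty is that its statistic weights infinitely many directions unequally, so a change of weights usually gains power in some directions and loses it in others.

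We obtain three results.

1. **A dominating statistic.** An explicit rotation leaves the limiting null distribution unchanged and never lowers local power, at any alternative or level (Theorem 3.1).
2. **A feasible test.** It dominates the endpoint test uniformly in the relevance of $Z_t$ and is consistent against the same fixed alternatives. Its size is controlled uniformly, without the eighth moments and extra summability used by Seo (Theorem 4.1).
3. **Optimality among all tests.** Under a regularity condition, the rotated test is unimprovable when the moment operator has infinite rank, and a refinement is unimprovable for every nonzero rank. The endpoint test is unimprovable if and only if the model is just-identified (Theorems 4.2 and 5.1).

Several ingredients come from earlier work. The stochastic ordering of noncentral quadratic forms is due to Mathew and Nordström (1997). The closest use of it that we know is Wang (2026, Proposition A.5), who orients a finite-dimensional form with fixed spectrum towards one given alternative. Here one orientation must serve a whole subspace of alternatives, which is unknown and may be infinite-dimensional. Our optimality argument follows Birnbaum (1955) and Stein (1956); Bierens and Ploberger (1997) proved a related admissibility result for integrated conditional moment tests. Choosing instruments on a subsample follows Dufour and Jasiak (2001).

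Section 2 sets out the model, and Section 3 introduces the rotation. Section 4 makes it feasible, Section 5 treats optimality, and Section 6 concludes. The Supplement contains the proofs.

## 2 The model and the benchmark test

Let $\mathcal H$ be a separable Hilbert space and write $(v\otimes w)(\cdot)=\langle v,\cdot\rangle w$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. Standard Gaussian measure on a Euclidean space is denoted by $\gamma$, and $\nu_1,\nu_2,\dots$ are i.i.d. $N(0,1)$. For a nonincreasing summable sequence $\lambda\ge0$ and $a\in\ell^2$, put
$$Q_\lambda(a)=\sum_j\lambda_j(\nu_j+a_j)^2,\qquad a_{[j]}=\sum_{i\le j}a_i^2 .$$
Finite sequences are padded with zeros.

### 2.1 Model formulation

**Assumption 1.** (i) Equation (1.1) holds and $\mathbb E[Z_tu_t]=0$. (ii) $V_t=(X_t,Z_t,u_t)=G(\omega_t,\omega_{t-1},\dots)$ for a measurable $G$ and i.i.d. $\omega_t$. (iii) For some $p>4$, $\beta>1$ and $K<\infty$,
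$$\|V_t\|_{L^p}\le K,\qquad \|V_t-V_{t,m}\|_{L^p}\le Km^{-\beta}\quad(m\ge1),$$
where $V_{t,m}$ is obtained by replacing $\omega_{t-m},\omega_{t-m-1},\dots$ with independent copies.

This is Seo's Assumption 1, stated for the joint process. We do not require zero means. For fixed $(p,\beta,K)$, let $\mathcal P$ be the class of all such laws of $\{V_t\}$. Define
$$C=\mathbb E[X_t\otimes Z_t],\qquad \Lambda=\sum_{m\in\mathbb Z}\mathbb E[(Z_tu_t)\otimes(Z_{t-m}u_{t-m})]=\sum_j\lambda_j\,v_j\otimes v_j .$$
Here $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues, and $\{v_j\}$ is an orthonormal basis of $\mathcal H_0=(\ker\Lambda)^\perp$.

### 2.2 Hypotheses and the endpoint test

We test $H_0:\theta=\theta_0$ at level $\alpha\in(0,1)$. Let $\mathbb P_\psi$ and $\mathbb E_\psi$ refer to the local alternative $\theta=\theta_0+\psi/\sqrt T$, so that $\psi=0$ is the null. Put
$$u_{0,t}=y_t-\langle X_t,\theta_0\rangle,\qquad S_T=T^{-1/2}\sum_{t=1}^TZ_tu_{0,t}.$$
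For $\Lambda\ne0$, let $q_\alpha$ be the $(1-\alpha)$-quantile of $Q_\lambda(0)$. The endpoint test rejects when $\|S_T\|^2>q_\alpha$. By Theorem 3.3 of Seo (2026), its local power is
$$\pi(\psi)=\mathbb P\{\|\mathcal G+C\psi\|^2>q_\alpha\},\qquad \mathcal G\sim N(0,\Lambda).$$
By his Theorem 3.4, a test that dominates $\pi$ dominates his whole weighted class.

## 3 Rotated tests

### 3.1 The infeasible rotation

In this section, suppose that $\Lambda\neq0$ and $C=\Lambda^{1/2}B$ for a bounded $B:\mathcal H\to\mathcal H_0$. In the limit, the whitened moment $\Lambda^{-1/2}S_T$ is white noise on $\mathcal H_0$ with mean $B\psi$. All local signals therefore lie in
$$M=\overline{\operatorname{ran}B},\qquad r=\dim M=\operatorname{rank}C .$$

We call the model *just-identified* if $M=\mathcal H_0$ and *overidentified* otherwise, in the spirit of Chen and Santos (2018). These terms concern the range of $C$ and do not presume injectivity. The model is overidentified whenever $C^*v=0$ for some $v$ with $\Lambda v\ne0$, that is, whenever some nondegenerate component of $Z_t$ is irrelevant.

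Let $\Pi$ be the orthogonal projection onto $M$. Apply the Gram–Schmidt procedure to
$$\Pi v_1,\ \Pi v_2,\ \Pi v_3,\dots$$
in this order, discarding any vector in the span of its predecessors. The result is an orthonormal basis $\{e_j\}_{j\le r}$ of $M$. Define
$$a_j(\psi)=\langle B\psi,v_j\rangle,\qquad b_j(\psi)=\langle B\psi,e_j\rangle .$$

The endpoint statistic gives weight $\lambda_j$ to the whitened coordinate along $v_j$. The rotated statistic gives that weight to the coordinate along $e_j$. If $r<\infty$, any remaining weights go to orthonormal directions in $\mathcal H_0\ominus M$. The two local power functions are
$$\pi(\psi)=\mathbb P\{Q_\lambda(a(\psi))>q_\alpha\},\qquad \pi^{\rm rot}(\psi)=\mathbb P\{Q_\lambda(b(\psi))>q_\alpha\}.$$

### 3.2 Comparison of local power

**Theorem 3.1.** *For every $\psi$, $Q_\lambda(b(\psi))$ is stochastically at least as large as $Q_\lambda(a(\psi))$. Hence $\pi^{\rm rot}\ge\pi$ at every level. If $M=\mathcal H_0$, the two functions coincide. If $M\ne\mathcal H_0$, $r=\infty$ and the $\lambda_j$ are distinct, then $\pi^{\rm rot}(\psi)>\pi(\psi)$ for all $\psi$ outside a closed hyperplane.*

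**Remark 3.1 (Size of the gain).** Let $\lambda_j=j^{-2}$ and $Bf_i=i^{-1}v_{mi}$, where $\{f_i\}$ is an orthonormal basis and $m\ge2$ is an integer. Then $C$ is injective, $e_i=v_{mi}$, and $\pi^{\rm rot}$ does not depend on $m$. On the other hand, $\|C\psi\|\le\|\psi\|/m$, so $\pi(\psi)\to\alpha$ as $m\to\infty$. Taking $\psi$ to be a large multiple of $f_1$ and then $m$ large brings $\pi^{\rm rot}(\psi)-\pi(\psi)$ arbitrarily close to $1-\alpha$.

## 4 Computation of the feasible test

The rotation involves an unbounded inverse and depends discontinuously on $(\Lambda,C)$. The construction below retains dominance even when the rotation is not consistently estimated or $B$ does not exist.

Fix $\kappa\in(0,1/2)$ and a sequence $\rho=\rho_T\in(0,1)$ with $\rho\to0$ and $\log(1/\rho)=o(\log T)$. Put
$$h=\lfloor T^\kappa\rfloor,\qquad n=h^2,\qquad \tau=1/\log(1/\rho).$$
Split the first $n$ observations into $h$ blocks of length $h$. Let $Y_i$ be $h^{-1/2}$ times the sum of $Z_tu_{0,t}$ over block $i$. The pilot estimators are
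$$\hat C=\frac1n\sum_{t\le n}X_t\otimes Z_t,\qquad \hat\Lambda=\frac1h\sum_{i\le h}(Y_i-\bar Y)\otimes(Y_i-\bar Y).$$
Let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenpairs of $\hat\Lambda$, chosen measurably.

1. **Whiten.** Let $k=\#\{j\le1/\rho:\hat\lambda_j>\rho\}$, and let $\hat P$ project onto $\hat{\mathcal H}=\operatorname{span}(\hat v_1,\dots,\hat v_k)$. Set
$$A=\sum_{j\le k}\hat\lambda_j^{-1/2}\hat v_j\otimes\hat v_j,\qquad W=AS_T,\qquad \hat B=A\hat C .$$
2. **Select.** Let $\hat\Pi$ project onto the span $\hat M$ of the eigenvectors of $\hat B\hat B^*$ with eigenvalues above $\tau^2$. Put $\hat r=\dim\hat M$.
3. **Rotate.** Apply Gram–Schmidt to $\hat\Pi\hat v_1,\dots,\hat\Pi\hat v_k$, discarding a vector if its residual has norm at most $\rho^2$. By Lemma A.3, this gives a basis $\hat e_1,\dots,\hat e_{\hat r}$ of $\hat M$. Extend it to an orthonormal basis of $\hat{\mathcal H}$ by continuing with $\hat v_1,\dots,\hat v_k$, now discarding only zero residuals.

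Let $\bar\lambda=(\hat\lambda_1,\dots,\hat\lambda_k,0,\dots)$, and let $\hat q_\alpha$ be the $(1-\alpha)$-quantile of $Q_{\bar\lambda}(0)$. Define
$$\hat Q=\sum_{j\le k}\hat\lambda_j\langle W,\hat e_j\rangle^2,\qquad R_T=\|\hat C^*(I-\hat P)S_T\|,$$
$$\varphi_T=\mathbb 1\{\hat Q>\hat q_\alpha\ \text{ or }\ R_T>\tau\}.$$
The term $R_T$ detects signals in directions with almost no noise, like the extra rejection condition of Andrews and Guggenberger (2019).

**Theorem 4.1.** *Under Assumption 1 alone, the following hold.*

*(i) (Uniform size.) $\limsup_T\sup_{\mathcal P}\mathbb E_0\varphi_T\le\alpha$. Moreover, $\mathbb E_0\varphi_T\to\alpha$ uniformly over laws in $\mathcal P$ with $\|\Lambda\|_{\rm op}\ge2\rho$.*

*(ii) (Consistency.) For a fixed law and a fixed $\theta$ with $C(\theta-\theta_0)\ne0$, the rejection probability tends to one.*

*(iii) (Dominance.) Fix $\Lambda\ne0$ and $L<\infty$. Let $\mathcal P_\Lambda$ consist of the laws in $\mathcal P$ with this long-run covariance and arbitrary $C$. Then*
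$$\liminf_{T\to\infty}\ \inf_{\mathcal P_\Lambda}\ \inf_{\|\psi\|\le L}\Big(\mathbb E_\psi\varphi_T-\mathbb P_\psi\{\|S_T\|^2>q_\alpha\}\Big)\ge0 .$$

**Remark 4.1 (Uniformity).** Part (i) fails for Seo's feasible test, which uses $d_T=o(\sqrt{T/h_T})$ eigenvalues of a kernel estimator with bandwidth $h_T=o(T)$. Take i.i.d. data with $X_t=0$, $Z_t$ uniform on $\{\pm f_1,\dots,\pm f_{T^3}\}$, and $u_t$ an independent random sign. After a fixed rescaling, these laws lie in $\mathcal P$. With probability tending to one the $Z_tu_t$ are orthonormal, so $\|S_T\|^2=1$ and all estimated eigenvalues are $O(h_T/T)$. The critical value is then $O(d_Th_T/T)=o(1)$, and the null rejection probability tends to one. This does not contradict his pointwise theorem.

To identify the limiting power exactly, we use one more condition.

**Assumption R.** $C\neq0$, $\operatorname{ran}C\subset\mathcal H_0$, the $\lambda_j$ are distinct, and for some $\epsilon\in(0,1)$,
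$$\sum_j\lambda_j^{-\epsilon}\big(\lambda_j+\lambda_j^{-1}\|C^*v_j\|^2\big)<\infty .$$

The test does not use $\epsilon$, and no injectivity or lower bound on relevance is involved. If $\Lambda\ge c\,\mathbb E[Z_t\otimes Z_t]$ for some $c>0$, the Cauchy–Schwarz inequality shows that $B$ exists and $\|B\psi\|^2\le\mathbb E\langle X_t,\psi\rangle^2/c$. The range condition and summability with $\epsilon=0$ are then automatic. The example in Remark 3.1 satisfies Assumption R.

**Theorem 4.2.** *Under Assumptions 1 and R, $\mathbb E_\psi\varphi_T\to\pi^{\rm rot}(\psi)$ for every $\psi$.*

## 5 Extension: optimality among all tests

**Definition 1.** A function $f:\mathcal H\to[0,1]$ is *attainable* at $(\Lambda,C)$ if some sequence of tests $\phi_T$ satisfies
$$\limsup_T\mathbb E_0\phi_T\le\alpha,\qquad \liminf_T\mathbb E_\psi\phi_T\ge f(\psi)\quad\text{for all }\psi, \tag{5.1}$$
under every law that obeys Assumption 1 and has these operators. An attainable $f$ is *unimprovable* if every attainable $f'\ge f$ equals $f$.

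This is admissibility of guaranteed local power. Competing tests may be arbitrary functions of the data, may use $(\Lambda,C)$, and need not be identification-robust.

When $r<\operatorname{rank}\Lambda$, the rotated statistic still contains pure noise, and one more step is needed. Let $\mathcal T_r$, for $1\le r<\infty$, be the set of power functions of tests of $b=0$ with size exactly $\alpha$ in the model $N(b,I_r)$. For $g\in\mathcal T_r$ and $\sigma\ge0$, consider the linear program
$$\text{maximize }\int g'\,d\gamma\quad\text{over }g'\in\mathcal T_r\text{ with }g'\ge g-\sigma. \tag{5.2}$$
By Lemma A.4, its unique solution is the power function of a closed convex acceptance region $\mathcal K(g,\sigma)$.

Let $\hat g(b)=\mathbb P_\nu\{Q_{\bar\lambda}(b)>\hat q_\alpha\}$ for $b\in\mathbb R^{\hat r}$, where $\mathbb P_\nu$ integrates over the $\nu_j$ only. If $\hat r=0$, put $\varphi_T^*=\varphi_T$. Otherwise, let $\varphi_T^*$ accept exactly when
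$$(\langle W,\hat e_j\rangle)_{j\le\hat r}\in\mathcal K(\hat g,\tau),\qquad \|W\|\le1/\rho,\qquad R_T\le\tau .$$
With $g(b)=\mathbb P\{Q_\lambda(b)>q_\alpha\}$ on $\mathbb R^r$, define
$$\pi^*(\psi)=\begin{cases}\pi^{\rm rot}(\psi),&r=\infty,\\ 1-\gamma\big(\mathcal K(g,0)-b(\psi)\big),&r<\infty.\end{cases}$$

**Theorem 5.1.** *Theorem 4.1 also holds for $\varphi_T^*$. Under Assumptions 1 and R:*

*(i) $\liminf_T\mathbb E_\psi\varphi_T^*\ge\pi^*(\psi)\ge\pi^{\rm rot}(\psi)\ge\pi(\psi)$ for every $\psi$.*

*(ii) $\pi^*$ is unimprovable. If $\operatorname{rank}C=\operatorname{rank}\Lambda$, and in particular if $C$ has infinite rank, the explicit test $\varphi_T$ already attains it.*

*(iii) $\pi$ is unimprovable if and only if $M=\mathcal H_0$. Otherwise $\pi^*>\pi$ on a dense open subset of $\mathcal H$.*

## 6 Conclusion

The endpoint test is matched or beaten at every local alternative by a feasible test with uniform size control. Under Assumption R, the gain is strict exactly in overidentified models, and the refined test admits no further guaranteed improvement.

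These comparisons are asymptotic, and the thresholds vanish slowly; we make no finite-sample claim. They concern alternatives at distance $O(T^{-1/2})$, as in Seo (2026). We do not claim dominance against distant alternatives that are visible only through vanishingly weak directions of $C$.

# Supplement

## A Mathematical appendix

Throughout, $c>0$ denotes a small constant that may change between occurrences. We use repeatedly that $T^{-c}=o(\rho^m)$ and $\rho^c=o(\tau)$ for all fixed $c,m>0$. Let $\mathcal F_t=\sigma(\omega_i:i\le t)$.

### A.1 Results from the literature

**(F1)** For a convex $\mathcal K\subset\mathbb R^k$ with outer and inner parallel sets $\mathcal K^{x}$ and $\mathcal K^{-x}$, we have $\gamma(\mathcal K^x\setminus\mathcal K^{-x})\le8k^{1/4}x$. This is the integrated form of Ball's (1993) bound on Gaussian perimeter.

**(F2)** Every $g\in\mathcal T_r$ is pointwise at most some $g'\in\mathcal T_r$ that has a closed convex acceptance region (Birnbaum, 1955; Matthes and Truax, 1967).

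**(F3)** If experiments converge weakly to a dominated experiment, every pointwise limit of their power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1).

**(F4)** Let $\Lambda,\Lambda'$ be nonnegative compact operators and $d=\|\Lambda'-\Lambda\|_{\rm op}$. Their ordered eigenvalues differ by at most $d$. At a fixed simple positive eigenvalue of $\Lambda$, their eigenvectors differ by $O(d)$ up to sign (Bosq, 2000, Lemmas 4.2 and 4.3). Also $\|\Lambda'^x-\Lambda^x\|_{\rm op}\le d^x$ for $0<x\le1$ (Bhatia, 1997, Theorem X.1.1, and finite-rank approximation).

### A.2 Useful lemmas

Put $\hat\mu=\hat\Pi\hat B\psi$. For $j\le k$, let $\hat a_j=\langle\hat\mu,\hat v_j\rangle$ and $\hat b_j=\langle\hat\mu,\hat e_j\rangle$. By the definition of $\hat\Pi$,
$$\|(I-\hat\Pi)\hat B\|_{\rm op}\le\tau,\qquad \|\hat\Pi x\|\le\|\hat B^*x\|/\tau. \tag{A.1}$$

**Lemma A.1.** *Under $\mathbb P_\psi$, uniformly over $\mathcal P$ and $\|\psi\|\le L$:*

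*(i) $\|\hat C-C\|_{\rm HS}+\|\hat\Lambda-\Lambda\|_{\rm op}=O_p(T^{-c})$, $\operatorname{tr}\hat\Lambda=O_p(1)$ and $\hat\lambda_{k+1}=O_p(\rho)$.*

*(ii) $S_T=C\psi+S^*+O_p(T^{-c})$, where $S^*$ is centered, independent of $\mathcal F_n$, and satisfies $\|\operatorname{Cov}(S^*)-\Lambda\|_{\rm tr}=O(T^{-c})$.*

*(iii) $\hat C^*(I-\hat P)S_T=C^*(I-\hat P)C\psi+O_p(\rho^{1/2})$.*

*(iv) For any $\mathcal F_n$-measurable closed convex sets $\mathcal K\subset\hat{\mathcal H}$,*
$$\mathbb P_\psi(W\in\mathcal K\mid\mathcal F_n)=\gamma(\mathcal K-\hat\mu)+o_p(1).$$

*Proof.* Let $s=\min(p/2,3)>2$. Let $\xi_t$ be either $Z_tu_t$ or $D_t=X_t\otimes Z_t-C$, the latter with the Hilbert–Schmidt norm. By Cauchy–Schwarz, $\|\xi_t\|_{L^s}\lesssim1$ and $\|\xi_t-\xi_{t,m}\|_{L^s}\lesssim m^{-\beta}$. Since $\xi_{t,m}$ is centered and independent of $\mathcal F_{t-m}$,
$$\|\mathbb E[\xi_t\mid\mathcal F_{t-m}]\|_{L^s}+\|\mathbb E[\xi_t\otimes\xi_{t-m}]\|_{\rm tr}\lesssim(1+m)^{-\beta}.$$
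Write $\xi_t=\sum_{m\ge0}(\mathbb E[\xi_t\mid\mathcal F_{t-m}]-\mathbb E[\xi_t\mid\mathcal F_{t-m-1}])$. For each $m$ the summands are martingale differences in $t$. Burkholder's inequality in Hilbert space, summed over $m$, gives
$$\Big\|\sum_{t\le N}\xi_t\Big\|_{L^s}\lesssim\sqrt N. \tag{A.2}$$
This proves the bound on $\hat C$. Also, the covariance $\Lambda_\ell$ of $\ell^{-1/2}\sum_{t\le\ell}Z_tu_t$ satisfies
$$\|\Lambda_\ell-\Lambda\|_{\rm tr}\lesssim\sum_{m\ge1}\min(1,m/\ell)\,m^{-\beta}\lesssim\ell^{-c}.$$

We have $Z_tu_{0,t}=T^{-1/2}C\psi+Z_tu_t+T^{-1/2}D_t\psi$. By (A.2), the last term contributes $O(T^{-1/2})$ in $L^s$ to any normalized sum.

In a block of length $\ell$, replace all innovations preceding the block by fresh independent copies. This changes the normalized block sum of $Z_tu_t$ by $O(\ell^{-1/2})$ in $L^s$, because $\sum m^{-\beta}<\infty$. Over disjoint blocks, the modified sums $Y_i^*$ are i.i.d., bounded in $L^s$, and have covariance $\Lambda_\ell$.

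(i) Apply this to the pilot blocks. The common mean cancels in $Y_i-\bar Y$, so
$$\mathbb E\Big\|\hat\Lambda-h^{-1}\sum_iY_i^*\otimes Y_i^*\Big\|_{\rm tr}\lesssim h^{-1/2}.$$
For independent centered Hilbert-valued $U_i$, symmetrization gives $\mathbb E\|\sum U_i\|^{s/2}\lesssim\sum\mathbb E\|U_i\|^{s/2}$. Hence
$$\mathbb E\Big\|h^{-1}\sum_iY_i^*\otimes Y_i^*-\Lambda_h\Big\|_{\rm HS}\lesssim h^{2/s-1}.$$
The claims on $\hat\Lambda$ follow. The definition of $k$ gives $\hat\lambda_{k+1}\le\rho\max(1,\operatorname{tr}\hat\Lambda)$.

(ii) After time $n$, take $J=\lfloor T^{1/4}\rfloor$ blocks of length $\ell=\lfloor(T-n)/J\rfloor$, and put $S^*=J^{-1/2}\sum_{i\le J}Y_i^*$. The replacements cost $O(J/\sqrt T)$ in $L^2$. The unused observations and the change of normalization cost $O(\sqrt{(n+J)/T})$.

(iii) This follows from (i), (ii) and
$$\mathbb E\big[\|\hat C^*(I-\hat P)S^*\|^2\mid\mathcal F_n\big]\le\|\hat C\|_{\rm HS}^2\big(\hat\lambda_{k+1}+\|\Lambda_\ell-\hat\Lambda\|_{\rm op}\big)=O_p(\rho).$$

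(iv) Condition on $\mathcal F_n$, and let $\nu$ be standard Gaussian in $\hat{\mathcal H}$. Put $f(x)=\mathbb P_\nu(x+\rho^2\nu\in\mathcal K^\rho)$. Since $k\le1/\rho$, Chebyshev's inequality gives
$$\mathbb 1_{\mathcal K}-\rho\le f\le\mathbb 1_{\mathcal K^{2\rho}}+\rho .$$
The derivatives of $f$ of order $j\le3$ have multilinear norm $O(\rho^{-2j})$, with absolute constants. So the second-order Taylor remainder at increment $x$ is $O(\rho^{-6}\|x\|^s)$.

Since $\|A\|_{\rm op}\le\rho^{-1/2}$, replacing $W$ by $\hat B\psi+AS^*$ changes the conditional mean of $f$ by $o_p(1)$. Next replace the $AY_i^*$, one at a time, by Gaussian vectors with the same covariance $\Sigma=A\Lambda_\ell A$. The total cost is $O(\rho^{-6-s/2}J^{1-s/2})=o(1)$. On $\hat{\mathcal H}$,
$$\|\Sigma^{1/2}-I\|_{\rm op}\le\|\Sigma-I\|_{\rm op}\le\|\Lambda_\ell-\hat\Lambda\|_{\rm op}/\rho,$$
so replacing $\Sigma$ by $I$ costs $O_p(\rho^{-7/2}T^{-c})$. By (F1),
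$$\mathbb P_\psi(W\in\mathcal K\mid\mathcal F_n)\le\gamma(\mathcal K-\hat B\psi)+o_p(1).$$
Starting from $\mathcal K^{-2\rho}$ gives the reverse inequality. Finally, by (A.1), $N(\hat B\psi,I)$ and $N(\hat\mu,I)$ are within $\tau L$ in total variation. ∎

For finite sums and $\delta=0$, part (i) of the next lemma is the ordering of Mathew and Nordström (1997).

**Lemma A.2.** *Let $\lambda\ne0$ and $a,b\in\ell^2$.*

*(i) If $\delta\ge0$ and $a_{[j]}\le b_{[j]}+\delta$ for all $j$, then $\mathbb P\{Q_\lambda(a)>x\}\le\mathbb P\{Q_\lambda(b)>x\}+\delta/2$ for all $x$.*

*(ii) If moreover $\delta=0$, and $a_{[j]}<b_{[j]}$ for some $j$ with $\lambda_j>\lambda_{j+1}$, the inequality is strict at $x=q_\alpha$.*

*(iii) $\mathbb P\{x\le Q_\lambda(a)\le x+z\}\le\sqrt{z/\lambda_1}$ for all $x$ and $z\ge0$.*

*(iv) Fix $\lambda$ and $r<\infty$ with $\lambda_r>0$. Let $q'_\alpha$ be the quantile for $\lambda'$. As $d=\|\lambda'-\lambda\|_{\ell^1}\to0$, we have $q_\alpha'-q_\alpha=O(d^{1/3})$ and*
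$$\sup_{b\in\mathbb R^r}\big|\mathbb P\{Q_{\lambda'}(b)>q'_\alpha\}-\mathbb P\{Q_\lambda(b)>q_\alpha\}\big|=O(d^{1/6}).$$

*Proof.* (i) Let $f_a(z)=\lambda_j$ for $a_{[j-1]}\le z<a_{[j]}$, and $f_a(z)=0$ for $z\ge\|a\|^2$. Let $\{z_i\}$ be a Poisson process of rate $1/2$ on $[0,\infty)$ with independent $\chi^2_2$ marks $E_i$, all independent of the $\nu_j$. The Poisson representation of noncentral chi-squares gives
$$Q_\lambda(a)=_dQ_\lambda(0)+\sum_if_a(z_i)E_i .$$
If $\delta=0$, then $f_a\le f_b$, which proves the claim. In general, first increase $b_1^2$ by $\delta$. This adds an independent term that vanishes with probability $e^{-\delta/2}$.

(ii) We have $f_a\le\lambda_{j+1}<\lambda_j\le f_b$ on $[a_{[j]},b_{[j]})$. With positive probability, $Q_\lambda(0)<q_\alpha$ and $[0,\|b\|^2)$ contains exactly one Poisson point, which lies in that interval. Its mark has a positive density on $(0,\infty)$. The coupled sums therefore fall on opposite sides of $q_\alpha$ with positive probability.

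(iii) Given $\nu_2,\nu_3,\dots$, the event confines $\nu_1$ to a set of length at most $2\sqrt{z/\lambda_1}$.

(iv) We have $|Q_{\lambda'}(b)-Q_\lambda(b)|\le(d/\lambda_r)Q_\lambda(b)+\Delta$, where $\Delta=\sum_{j>r}|\lambda_j'-\lambda_j|\nu_j^2$ satisfies $\mathbb P(\Delta>d^{2/3})\le d^{1/3}$. By (iii), the two distribution functions differ by $O(d^{1/3})$ on $[0,2q_\alpha]$, uniformly in $b$.

The density of $Q_\lambda(0)$ at $x$ is at least $\mathbb P\{Q_\lambda(0)<x\}$ times the density of $\lambda_1\nu_1^2$ at $x$, because the latter density is decreasing. It is thus bounded below near $q_\alpha$. This gives the quantile bound, and (iii) gives the last claim. ∎

**Lemma A.3.** *The vectors retained in Step 3 span $\hat M$. For all $\mu\in\hat M$ and $j\le k$,*
$$\sum_{i\le j}\langle\mu,\hat v_i\rangle^2\le\sum_{i\le j}\langle\mu,\hat e_i\rangle^2+3\rho^{3/2}\|\mu\|^2 .$$

*Proof.* Let $F$ be the span of the vectors retained in the first $j$ steps, and let $\mu_F$ be the projection of $\mu$ onto $F$. For $i\le j$, the vector $\hat\Pi\hat v_i$ is within $\rho^2$ of $F$. Since $\mu-\mu_F\in\hat M\ominus F$,
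$$|\langle\mu-\mu_F,\hat v_i\rangle|=|\langle\mu-\mu_F,\hat\Pi\hat v_i\rangle|\le\rho^2\|\mu\|.$$
Bessel's inequality and $j\le1/\rho$ yield
$$\Big(\sum_{i\le j}\langle\mu,\hat v_i\rangle^2\Big)^{1/2}\le\|\mu_F\|+\rho^{3/2}\|\mu\|.$$
For $j=k$ the left side is $\|\mu\|$, so $\mu_F=0$ forces $\mu=0$. This proves the first claim. The second follows by squaring, since $F\subset\operatorname{span}(\hat e_1,\dots,\hat e_j)$. ∎

**Lemma A.4.** *Problem (5.2) has a unique solution, given by a unique closed convex acceptance region $\mathcal K(g,\sigma)$. Suppose that $g_m\in\mathcal T_r$ and $d_m=\|g_m-g\|_\infty\to0$. If either (a) $\sigma_m=\sigma>0$, or (b) $d_m\le\sigma_m\to\sigma=0$, then*
$$\gamma\big(\mathcal K(g_m,\sigma_m)\,\triangle\,\mathcal K(g,\sigma)\big)\to0 .$$

*Proof.* The feasible tests form a nonempty, convex, weak\* compact subset of $L^\infty(\gamma)$. The objective is weak\* continuous, so a maximizer exists.

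By (F2), each maximizer is dominated by a feasible test with convex acceptance region. The two continuous power functions have the same integral, so they coincide. By completeness of the normal family, the tests agree almost everywhere. Thus every maximizer is an indicator. The average of two maximizers is again a maximizer, which proves uniqueness. The region is the support of $\gamma$ restricted to it, so it is unique too.

Every weak\* limit point of the solutions for $(g_m,\sigma_m)$ is feasible for $(g,\sigma)$. Let $g^*$ solve the latter problem. In case (b), $g^*$ is feasible for every $m$. In case (a), $(1-d_m/\sigma)g^*+(d_m/\sigma)g$ is feasible for all large $m$. Hence every limit point is optimal, and the solutions converge weak\*. Indicators that converge weak\* to an indicator converge in $L^1(\gamma)$. ∎

Case (a), Lemma A.2(iv) and the description of the region as a support show that $\varphi_T^*$ is measurable. By uniqueness, $\mathcal K(\hat g,\tau)$ is invariant under sign changes of the coordinates. Neither test therefore depends on the signs of the $\hat v_j$.

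### A.3 Proofs

**Proof of Theorem 3.1.** Fix $j$. Let $\mu=B\psi$, and let $\mu_F$ be its projection onto $F=\operatorname{span}(\Pi v_1,\dots,\Pi v_j)$. For $i\le j$,
$$\langle\mu,v_i\rangle=\langle\mu,\Pi v_i\rangle=\langle\mu_F,\Pi v_i\rangle=\langle\mu_F,v_i\rangle .$$
The space $F$ is spanned by the first $\dim F\le j$ of the $e_i$. Hence $a_{[j]}\le\|\mu_F\|^2\le b_{[j]}$, and Lemma A.2(i) gives the ordering. If $M=\mathcal H_0$, then $e_j=v_j$ for all $j$.

For strictness, let $j$ be the first index with $v_j\notin M$. Then $e_i=v_i$ for $i<j$, and $\Pi v_j$ is orthogonal to these vectors. So $\Pi v_j=\|\Pi v_j\|e_j$, including when $\Pi v_j=0$. It follows that
$$b_{[j]}-a_{[j]}=(1-\|\Pi v_j\|^2)\,\langle\psi,B^*e_j\rangle^2 .$$
The first factor is positive, and $B^*e_j\ne0$ because $e_j\in M$. Lemma A.2(ii) completes the proof. ∎

**Proof of Theorem 4.1.** (i) Under the null, Lemma A.1(iii) gives $R_T=o_p(\tau)$. If $k\ge1$, the event $\hat Q\le\hat q_\alpha$ says that $W$ lies in an $\mathcal F_n$-measurable ellipsoid of Gaussian measure $1-\alpha$. If $k=0$, that event always occurs. By Lemma A.1(iv),
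$$\mathbb E_0\varphi_T=\alpha\,\mathbb P_0(k\ge1)+o(1)$$
uniformly over $\mathcal P$. By Lemma A.1(i), $\mathbb P_0(k\ge1)\to1$ uniformly when $\|\Lambda\|_{\rm op}\ge2\rho$.

(ii) By (A.2), $\operatorname{tr}\hat\Lambda=O_p(1)$ under a fixed alternative as well, and
$$T^{-1/2}\hat C^*S_T\to_pC^*C(\theta-\theta_0)\ne0 .$$
Acceptance implies $\rho\|W\|^2\le\hat Q\le\hat q_\alpha\le\operatorname{tr}\hat\Lambda/\alpha$. On the acceptance event, therefore,
$$\|\hat C^*S_T\|\le\tau+\|\hat C\|_{\rm op}\hat\lambda_1^{1/2}\|W\|=O_p(1/\rho)=o_p(\sqrt T).$$
So the probability of that event tends to zero.

(iii) All estimates below are uniform over $\mathcal P_\Lambda$ and $\|\psi\|\le L$. By (F4),
$$\max\big\{\|\bar\lambda-\lambda\|_{\ell^1},\ \operatorname{tr}((I-\hat P)\Lambda)\big\}\le2k\|\hat\Lambda-\Lambda\|_{\rm op}+\sum_{j>k}\lambda_j. \tag{A.3}$$
The right side is $o_p(1)$, since $\lambda_{k+1}=O_p(\rho)$ and $\sum_{j>k}\lambda_j\le\sum_j\min(\lambda_j,\lambda_{k+1})$. Lemmas A.2(iv) and A.1(ii) then give
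$$\hat q_\alpha\to_pq_\alpha,\qquad (I-\hat P)(S_T-C\psi)\to_p0. \tag{A.4}$$

Let $\Omega=\{\|(I-\hat P)C\psi\|^2\le\sqrt\tau\}\in\mathcal F_n$. Taking the inner product with $\psi$ in Lemma A.1(iii) gives
$$L\,R_T\ge\|(I-\hat P)C\psi\|^2-O_p(\rho^{1/2}).$$
Hence $\mathbb P_\psi(\Omega^c,\ R_T\le\tau)\to0$.

Since $\|\hat\mu\|^2=O_p(1/\rho)$, Lemma A.3 gives $\max_j(\hat a_{[j]}-\hat b_{[j]})\le O_p(\rho^{1/2})$. Fix $z>0$. By Lemmas A.1(iv), A.2(i) and A.2(iii),
$$\begin{aligned}
\mathbb P_\psi(\varphi_T=0\mid\mathcal F_n)&\le\mathbb P_\nu\{Q_{\bar\lambda}(\hat b)\le\hat q_\alpha\}+o_p(1)\\
&\le\mathbb P_\nu\{Q_{\bar\lambda}(\hat a)\le q_\alpha-z\}+\sqrt{z/\lambda_1}+o_p(1)\\
&=\mathbb P_\psi\{\|\hat PS_T\|^2\le q_\alpha-z\mid\mathcal F_n\}+\sqrt{z/\lambda_1}+o_p(1).
\end{aligned}\tag{A.5}$$
The last step uses $\|\hat PS_T\|^2=\sum_{j\le k}\hat\lambda_j\langle W,\hat v_j\rangle^2$. On $\Omega$, (A.4) gives $\|S_T\|^2=\|\hat PS_T\|^2+o_p(1)$. Integrating (A.5) over $\Omega$, we obtain
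$$\mathbb P_\psi(\varphi_T=0)\le\mathbb P_\psi\{\|S_T\|^2\le q_\alpha\}+\sqrt{z/\lambda_1}+o(1).$$
Let $z\downarrow0$. ∎

**Proof of Theorem 4.2.** *Step 1: the signal space.* Assumption R gives $C=\Lambda^{1/2}B$ with $B=\Lambda^{\epsilon/2}B_1$ and $B_1$ Hilbert–Schmidt. We have
$$\hat B-\hat PB=A\{(\hat C-C)+(\Lambda^{1/2}-\hat\Lambda^{1/2})B\},$$
which is $O_p(T^{-c})$ by (F4) and Lemma A.1(i). For $0<x\le1$,
$$\|(I-\hat P)\Lambda^x\|_{\rm op}\le\hat\lambda_{k+1}^x+\|\hat\Lambda-\Lambda\|_{\rm op}^x=O_p(\rho^x).$$
Taking $x=1/2$ and using Lemma A.1(iii) shows that $R_T=o_p(\tau)$. Taking $x=\epsilon/2$ gives
$$\|\hat B-B\|_{\rm op}=o_p(\tau). \tag{A.6}$$
By (A.1) and (A.6), $\hat\Pi w\to_pw$ for $w\in\operatorname{ran}B$, and $\hat\Pi w\to_p0$ for $w\in\ker B^*=M^\perp$. Hence $\hat\Pi w\to_p\Pi w$ for every $w$. Also $\hat\mu\to_pB\psi$.

*Step 2: the basis.* Fix $j\le\operatorname{rank}\Lambda$. With probability tending to one, $j\le k$. With a suitable sign, (F4) gives
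$$\hat v_j=v_j+O_p(T^{-c}),\qquad \hat B^*\hat v_j=\hat\lambda_j^{-1/2}\hat C^*\hat v_j=B^*v_j+O_p(T^{-c}).$$
We show by induction on $j$ that the sample and population procedures retain the same indices up to $j$ with probability tending to one, and that the resulting vectors converge.

If the population procedure retains $j$, the sample residual converges to the nonzero population residual. It is therefore retained, and its normalization converges.

Otherwise, $w=v_j-\sum_ic_iv_i\in\ker B^*$ for some constants $c_i$, where the sum runs over retained $i<j$. Put $\hat w=\hat v_j-\sum_ic_i\hat v_i$. By the induction hypothesis, the sample residual has norm at most
$$\|\hat\Pi\hat w\|\le\|\hat B^*\hat w\|/\tau=O_p(T^{-c}/\tau)=o_p(\rho^2),$$
so it is discarded. This completes the induction, and $\hat e_i\to_pe_i$ for each fixed $i\le r$.

*Step 3: the power.* We now have $\hat b_i\to_pb_i$ for each $i\le r$, and $\|\hat b\|=\|\hat\mu\|\to_p\|B\psi\|=\|b\|$. Hence
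$$\|\hat b-b(\psi)\|_{\ell^2}\to_p0. \tag{A.7}$$
Together with (A.3), this gives $\mathbb E_\nu|Q_{\bar\lambda}(\hat b)-Q_\lambda(b)|\to_p0$. The result follows from (A.4) and Lemmas A.1(iv) and A.2(iii). ∎

**Proof of Theorem 5.1.** When $\hat r\ge1$, the conditions that $\varphi_T^*$ places on $W$ define a closed convex set with Gaussian measure in $[1-\alpha-\rho,1-\alpha]$. The size proof therefore applies. The consistency proof applies because acceptance implies $\|W\|\le1/\rho$. Since $\hat b_j=0$ for $j>\hat r$, the constraint in (5.2) and Lemma A.1(iv) give
$$\mathbb P_\psi(\varphi_T^*=0\mid\mathcal F_n)\le1-\hat g(\hat b)+\tau+o_p(1).$$
This is the first line of (A.5), and the rest of that proof is unchanged.

(i) If $r=\infty$, combine the last display with Step 3 above. If $r<\infty$, then (A.6) gives $\mathbb P_\psi(\hat r=r)\to1$. By Assumption R,
$$\sum_{j>k}\lambda_j\le\lambda_{k+1}^\epsilon\sum_j\lambda_j^{1-\epsilon}=O_p(\rho^\epsilon).$$
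So (A.3) and Lemma A.2(iv) yield $\|\hat g-g\|_\infty=o_p(\tau)$. By Lemma A.4(b), $\gamma(\mathcal K(\hat g,\tau)\triangle\mathcal K(g,0))\to_p0$. The first inequality now follows from (A.7) and Lemma A.1(iv). The second is the constraint in (5.2), and the third is Theorem 3.1.

(ii) Consider the experiment $\mathcal E$ in which one observes $x_j=\nu_j+b_j$ for $j\le r$. There, $\pi^*(\psi)$ is the power at $b(\psi)$ of a nonrandomized test $\phi^*$ of size $\alpha$. Its rejection region is a countable union of open half-spaces $\{\langle w,x\rangle>z\}$, with $w$ a finitely supported unit vector. For $r<\infty$ this follows from convexity. For $r=\infty$ it follows by writing the region as $\bigcup_m\{\sum_{j\le m}\lambda_jx_j^2>q_\alpha\}$.

We first apply Stein's (1956) argument in $\mathcal E$, writing $E_b$ for expectation. Let $\phi$ have size at most $\alpha$ and satisfy $E_b\phi\ge E_b\phi^*$ at every $b=b(\psi)$. These points are dense and power is continuous in the $\ell^2$ norm, so the inequality holds for all $b$. For one of the half-spaces and $m>0$,
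$$0\le e^{m^2/2-mz}E_{mw}(\phi-\phi^*)\le1-E_0\big[(1-\phi)\,e^{m(\langle w,x\rangle-z)}\,\mathbb 1\{\langle w,x\rangle>z\}\big].$$
Letting $m\to\infty$ shows that $\phi=1$ almost everywhere on the half-space. Thus $\phi\ge\phi^*$ almost everywhere, and the size constraint forces $\phi=\phi^*$.

Next we realize $\mathcal E$ within the model. Take mutually independent standard normals $\zeta_{tj}$ and $u_t$, and set
$$Z_t=\sum_j\lambda_j^{1/2}\zeta_{tj}v_j,\qquad X_t=\sum_j\zeta_{tj}B^*v_j .$$
The second series converges because $B$ is Hilbert–Schmidt. This i.i.d. Gaussian law satisfies Assumption 1 and has operators $(\Lambda,C)$. Its log-likelihood ratio is
$$\log\frac{d\mathbb P_\psi}{d\mathbb P_0}=\frac1{\sqrt T}\sum_tu_{0,t}\langle X_t,\psi\rangle-\frac1{2T}\sum_t\langle X_t,\psi\rangle^2 .$$
Since $\mathbb E[\langle X_t,\psi\rangle\langle X_t,\psi'\rangle]=\langle b(\psi),b(\psi')\rangle$, the central limit theorem and the law of large numbers show that these experiments converge weakly to $\mathcal E$. The latter is dominated by its null law.

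Let $\phi_T$ satisfy (5.1) under this law with $f=\pi^*$. By Pinsker's inequality,
$$|\mathbb E_\psi\phi_T-\mathbb E_{\psi'}\phi_T|\le\|B(\psi-\psi')\|/2 .$$
As $\mathcal H$ is separable, every subsequence of power functions has a pointwise convergent subsequence. By (F3), its limit is the power function of a test in $\mathcal E$. By the preceding argument, that limit is $\pi^*$. Hence $\mathbb E_\psi\phi_T\to\pi^*(\psi)$ for all $\psi$, and $\pi^*$ is unimprovable.

If $r=\infty$, then $\pi^*=\pi^{\rm rot}$ by definition. If $r=\operatorname{rank}\Lambda<\infty$, then $g$ has an ellipsoidal acceptance region, and Stein's argument again gives $\pi^*=\pi^{\rm rot}$. In both cases $\varphi_T$ attains $\pi^*$ by Theorem 4.2.

(iii) If $M=\mathcal H_0$, then $\pi=\pi^{\rm rot}=\pi^*$. If $M\ne\mathcal H_0$ and $r=\infty$, Theorem 3.1 applies.

In the remaining case, $r$ is finite and less than $\operatorname{rank}\Lambda$. Then $g$ is the power function of
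$$\phi(x)=\mathbb P\Big\{\sum_{j>r}\lambda_j\nu_j^2>q_\alpha-\sum_{j\le r}\lambda_jx_j^2\Big\}.$$
This test is everywhere positive and has size $\alpha<1$, so it is not almost everywhere an indicator. By completeness, $g$ differs from the solution $g^*$ of (5.2) with $\sigma=0$. The function $g^*-g$ is nonnegative, real analytic and not identically zero, so it is positive on a dense open subset of $\mathbb R^r$. The map $\psi\mapsto b(\psi)$ is a continuous linear surjection onto $\mathbb R^r$, hence open. Therefore $\pi^*>\pi^{\rm rot}\ge\pi$ on a dense open subset of $\mathcal H$. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

Andrews, D. W. K. and Guggenberger, P. (2019). Identification- and singularity-robust inference for moment condition models. *Quant. Econ.* 10, 1703–1746.

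Antoine, B. and Lavergne, P. (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 411–420.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bierens, H. J. and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. *Econometrica* 65, 1129–1151.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26, 21–36.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Breunig, C. and Chen, X. (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica* 92; arXiv:2006.09587.

Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86, 1771–1817.

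Ding, J., Yang, K. and Guo, X. (2026). Unified bootstrap inference with high-dimensional weak instruments in time series. arXiv:2612.36553.

Dufour, J.-M. and Jasiak, J. (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. *Int. Econ. Rev.* 42, 815–843.

Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. *J. Econometrics* 186, 465–476.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41, 838–869.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70, 1781–1803.

Lim, D., Wang, W. and Zhang, Y. (2024). A dimension-agnostic bootstrap Anderson–Rubin test for instrumental variable regressions. arXiv:2412.01603.

Mathew, T. and Nordström, K. (1997). Inequalities for the probability content of a rotated ellipse and related stochastic domination results. *Ann. Appl. Probab.* 7, 1106–1117.

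Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38, 681–697.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Seong, D. and Seo, W.-K. (2025). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. *Econometric Theory* 41, 1248–1283.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27, 616–623.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.
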